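# Learning Mixed and Overlapping Nests: Hierarchical Logits of Bounded Overlap Are Predictable from Small Slates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Benson, Kumar, and Tomkins showed how to recover the tree of a hierarchical logit, the form of nested logit in which each nest has a fixed weight. They left open what to do when users follow different trees and when nests overlap. We treat both questions with one model: a weighted tree in which each of $n$ items labels at most $k$ leaves.

We prove that slates of size $k^{O(k)}$ determine every choice probability of such a model. For each fixed $k$, we then give a polynomial-time algorithm that observes choices on slates of constant size and predicts the choice distribution on every slate. It needs one choice per user and assumes nothing about depth, weights, or separation. Its output is a predictor, since the trees are not identifiable. The exponent of the running time is enormous in general, but it is polynomial in $k$ for trees of bounded depth and for mixtures of binary trees.

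Finally, we show that the exponent must grow. At an accuracy depending only on $k$, every algorithm needs $n^{\Omega(\sqrt k)}$ choices, even with adaptively selected slates of any size.

**Keywords:** discrete choice; nested logit; mixtures; overlapping nests

## 1. INTRODUCTION

We study how to predict which alternative a user will select from a slate, given the selections that other users made from other slates. The multinomial logit predicts by assuming the independence of irrelevant alternatives (IIA). The nested logit relaxes IIA by arranging the alternatives in a tree, so that nearby alternatives compete more strongly.

Benson, Kumar, and Tomkins [3] gave the first algorithm for inducing this tree from data. They work with the *hierarchical logit*, in which a user walks down a weighted tree and skips the branches that contain nothing on offer. Their guarantee requires that all users follow one tree, that each item appear in it once, and that every violation of IIA on three items be large enough to detect.

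To see why this is restrictive, consider travelers booking a flight. Some settle on an airline and then on a departure time, while others decide in the opposite order. A code-share flight belongs to two airlines at once. No single tree describes this population, and a log with one booking per traveler does not say who used which tree. After reporting mixed results on real data, the authors of [3] closed with these two problems: differences among users who are each observed rarely, and overlapping nests.

Both problems amount to letting an item appear at several leaves. We say that a hierarchical logit has *overlap $k$* if each item appears at most $k$ times. This includes every mixture of $k$ ordinary trees and every system of nests with at most $k$ routes to each item. Already for $k=2$ the trees cannot be identified from any amount of data (Section 2.2). We therefore ask for accurate predictions on all $2^n-1$ slates, the goal that Chierichetti et al. [5] recently attained for a single multinomial logit.

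It is not clear that small slates carry enough information for this. For general random utility models, slates of size about $\sqrt n$ are necessary [6]. In our model, a choice probability is a sum of products along paths of unbounded length, and the nests on different paths cross arbitrarily. Extrapolating one item at a time could also multiply the error at every step.

Our contributions are as follows.

(i) **Small slates determine all slates** (Theorem 3.3). Let $s=(5k^2)^{2k+2}$. If the choice probabilities of two models of overlap $k$ agree within $\xi$ on slates of size at most $s$, they agree within $(2n)^s\xi$ on all slates. Hence $n^{O(s)}\epsilon^{-2}$ choices suffice, computation aside, to fit a model with error $\epsilon$ on every slate.

(ii) **Prediction takes polynomial time** (Theorem 4.5). For every fixed $k$, polynomially many non-adaptive choices on slates of constant size yield a polynomial-time predictor with error $\epsilon$ on every slate. For arbitrary trees, our bounds on the slate size and the exponent are towers of exponentials of height $O(k)$. If each root-to-leaf path has at most $d$ nodes with more than two children, the slates have size $O(k^3d)$ and the time is $(n/\epsilon)^{\mathrm{poly}(k,d)}$.

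(iii) **The slate size and the exponent must grow with $k$** (Section 5). Slates of size below $2k$ do not suffice, and slates of constant size require $\Omega(n^{2k-1})$ choices for constant error. With unrestricted adaptive slates, $n^{\Omega(\sqrt k)}$ choices are needed for error $2^{-\Theta(\sqrt k)}$. These bounds hold even if all users share one known binary tree and differ only in their weights.

All results concern the fixed-weight model of [3]. They do not cover McFadden's nested logit [14] with dissimilarity parameters strictly between 0 and 1.

## 2. PRELIMINARIES

### 2.1 Hierarchical logit with overlap

The items are $[n]=\{1,\dots,n\}$, with $n\ge2$, and a *slate* is a nonempty set of items. A *hierarchical logit* $M$ is a rooted tree in which every non-root node has a positive weight and every leaf is labeled by an item. It has *overlap $k$* if every item labels at least one and at most $k$ leaves.

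Given a slate $S$, a node is *available* if its subtree has a leaf with label in $S$. The user starts at the root and repeatedly moves to an available child, with probability proportional to its weight. We write $M_S(i)$ for the probability of ending at a leaf labeled $i$. Overlap 1 is the model of [3]. Larger overlap covers the following cases.

**Mixed populations.** Suppose there are $k$ types of users, each with its own tree of overlap 1. Attach these trees to a new root, with the population shares as weights. The result has overlap $k$, and a draw from it is one choice by a fresh, anonymous user.

**Overlapping nests.** Let the children of the root be nests, and give each nest one leaf per member. If each item belongs to at most $k$ nests, the overlap is $k$. This is the attribute rule [11], a fixed-weight analogue of the cross-nested logit [18]. More generally, an acyclic network of nests with at most $k$ paths to each item unfolds into a tree of overlap $k$.

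**Partial exchangeability.** Give an item one leaf inside a nest and another directly below the root. Only part of its demand then competes within the nest. In [3], incomplete exchangeability is the explanation offered for the one dataset on which nested logit lost to multinomial logit.

Suppressing a node with one child does not change the choice probabilities. Neither does replacing a leaf by a binary tree whose leaves all carry its label. We may thus assume that each item labels exactly $k$ leaves and that there are fewer than $2kn$ nodes.

A node is *wide* if it has more than two children. For $d\ge1$, the model has *wide depth* at most $d$ if every root-to-leaf path has at most $d$ wide nodes. Trees of depth $d$ qualify, and mixtures of binary trees of any depth qualify with $d=1$. The normalization above does not increase the wide depth.

### 2.2 The learning problem

The learner knows $n$ and $k$, and also $d$ when a bound on the wide depth is used. It presents slates $S$ and observes independent draws from $M_S$. It then outputs a *predictor*, which maps any slate to a distribution on that slate without further observations. The predictor is *$\epsilon$-accurate* if its answer is within total variation distance $\epsilon$ of $M_S$ for every $S$.

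We cannot ask for the trees themselves. Split the items into two groups. Let $T_1,T_2$ be trees on the first group and $U_1,U_2$ trees on the second. Write $(T,U)$ for the tree that joins $T$ and $U$ with equal weights. The uniform mixture of $(T_1,U_1)$ and $(T_2,U_2)$ has the same choice probabilities as the uniform mixture of $(T_1,U_2)$ and $(T_2,U_1)$.

### 2.3 Systems

We will fix an item and study its probability as a function of its competitors. The following notion describes such functions and their differences.

A *system* $F$ on a ground set $X$ consists of finitely many levels, blocks, and terms.

- A *level* $\ell$ has a *base* $b_\ell>0$.
- A *block* $B$ belongs to one level. It has a *weight* $w_B>0$ and a nonempty set of members in $X$. Different blocks may have the same members.
- A *term* $c$ has a sign $\sigma_c=\pm1$, a *size* $\alpha_c\in(0,1]$, and a set $\Lambda_c$ of levels.

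For $S\subseteq X$, define
$$
L_\ell(S)=b_\ell+\sum_{B\text{ in }\ell:\ B\cap S\ne\emptyset}w_B,
\qquad
F(S)=\sum_c\sigma_c\alpha_c\prod_{\ell\in\Lambda_c}\frac{b_\ell}{L_\ell(S)} .
$$
An element *touches* a level if it belongs to one of its blocks. The *degree* of $F$ is the largest number of blocks containing one element.

OBSERVATION 2.1. *For a model $M$ of overlap $k$ and an item $i$, the function $S\mapsto M_{S\cup\{i\}}(i)$ is given by a system on $[n]\setminus\{i\}$ with $k$ positive terms and degree at most $k$.*

PROOF. The levels are the internal nodes with a leaf labeled $i$ below them. The base of a level is the total weight of its children whose subtrees contain such a leaf. These children are always available. Each other child is a block, whose members are the labels in its subtree. Thus $L_\ell(S)$ is the available weight at $\ell$.

There is one term for each leaf $c$ labeled $i$. Here $\Lambda_c$ is the set of its ancestors, and $\alpha_c$ is the probability of reaching it on the slate $\{i\}$. Each leaf with another label lies in the subtree of exactly one block, which bounds the degree. □

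We use three operations on systems.

- The *restriction* $F|A$ intersects every block with $A$ and removes the blocks that become empty.
- The *contraction* $F/Z$ is a system on $X\setminus Z$ in which $Z$ is always on offer. It replaces $b_\ell$ by $L_\ell(Z)$, replaces $\alpha_c$ by $\alpha_c\prod_{\ell\in\Lambda_c}b_\ell/L_\ell(Z)$, and removes the blocks that meet $Z$. Thus $(F/Z)(S)=F(S\cup Z)$, and likewise for each $L_\ell$.
- The *difference* $F-F'$ of two systems on one ground set takes the disjoint union of their levels, blocks, and terms, and negates the terms of $F'$.

Restrictions and contractions commute, and they do not increase the degree or the number of terms. Throughout Sections 3 and 4, we put $K=\Delta=2k$. The difference of two systems from Observation 2.1 has $K$ terms and degree at most $\Delta$.

## 3. HOW MUCH DO SMALL SLATES REVEAL?

We now show that a disagreement between two models on a large slate leaves a polynomially large trace on a small one. The proof uses a dichotomy like the one behind the sunflower lemma [9]. If many elements touch disjoint levels, they act independently and the terms can be canceled one at a time. Otherwise the elements concentrate on a few levels, whose denominators we can clear.

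### 3.1 A cancellation identity

The cancellation is a form of Prony's classical elimination of exponentials.

OBSERVATION 3.1. *Let $A$ be partitioned into groups $A_1,\dots,A_K$ of size $p+1$. For $J\subseteq A$, let*
$$
H(J)=\sum_{c=1}^K Q_c(J)\prod_{a\in J}q_{c,a},
$$
*where each $Q_c$ is a polynomial of degree at most $p$ in the indicator vector of $J$. Put $q_a=q_{c,a}$ for $a\in A_c$. Then*
$$
\sum_{J\subseteq A}H(J)\prod_{a\in A\setminus J}(-q_a)=0 .
$$

PROOF. By linearity, consider one $c$ and one monomial of $Q_c$. The sum then factors over $a\in A$. Some $a\in A_c$ does not occur in the monomial, and its factor is $q_{c,a}-q_a=0$. □

### 3.2 Shrinking a slate

PROPOSITION 3.2. *Let $F$ be a system on $X$ with $|X|<n$, with $K$ terms and degree at most $\Delta$. Let $P$ be a set of at most $p$ levels, and put $m=K(p+1)$. There are disjoint sets $T,N\subseteq X$ and a set $P'$ of levels outside $P$ such that*

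1. *$|T|\le m(\Delta+1)$ and $|P'|\le m\Delta$;*
2. *every element of $N$ touches a level in $P'$;*
3. *$|F(X)|\le(2n)^m\,|F(T\cup N)|$.*

PROOF. If $F(X)=0$, take all three sets empty. Otherwise, clear the denominators in $P$:
$$
H(S)=F(S)\prod_{\ell\in P}L_\ell(S)=\sum_c Q_c(S)\,\psi_c(S),
\qquad
\psi_c(S)=\prod_{\ell\in\Lambda_c\setminus P}\frac1{L_\ell(S)} .
$$
Each $Q_c$ is a constant times a product of at most $p$ of the functions $L_\ell$.

We proceed in stages. After stage $j$ we have *active* elements $a_1,\dots,a_j$, numbers $q_1,\dots,q_j\in(0,1]$, and disjoint sets $W_j$ and $Y_j$ of other elements. With
$$
H_j(S)=\sum_{J\subseteq\{a_1,\dots,a_j\}}H(S\cup J)\prod_{h\le j:\ a_h\notin J}(-q_h),
$$
we maintain $|H_j(W_j\cup Y_j)|\ge n^{-j}|H(X)|$. Initially $W_0=\emptyset$ and $Y_0=X$.

For $j<m$, stage $j+1$ *targets* the term $c=\lceil (j+1)/(p+1)\rceil$. List $Y_j$ as $y_1,y_2,\dots$, and put $S_t=W_j\cup\{y_1,\dots,y_t\}$ and $\kappa_t=\psi_c(S_t)/\psi_c(S_{t-1})$. Since $0<\kappa_t\le1$,
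$$
|H_j(W_j\cup Y_j)|\le|H_j(W_j)|+\sum_t\bigl|H_j(S_t)-\kappa_tH_j(S_{t-1})\bigr| .
$$
There are at most $n$ summands, so one is at least $1/n$ of the left side. If the first summand is this large, we stop. Otherwise, choose such a $t$ and set $a_{j+1}=y_t$ and $q_{j+1}=\kappa_t$. The chosen summand equals $|H_{j+1}(S_{t-1})|$. Form $W_{j+1}$ by adding to $W_j$:

(a) every element of $S_{t-1}$ that touches a level outside $P$ touched by $a_{j+1}$;

(b) one *witness* from $B\cap S_{t-1}$, for each block $B$ that contains $a_{j+1}$ and meets $S_{t-1}$.

Let $Y_{j+1}=S_{t-1}\setminus W_{j+1}$. This maintains the invariant.

We claim that the process stops before it completes stage $m$. Suppose otherwise, and let $S=W_m\cup Y_m$. For each $h$ we have $W_h\subseteq S\subseteq W_h\cup Y_h$, and all active elements after $a_h$ lie in $Y_h$.

By (a), no element of $Y_h$ touches a level outside $P$ that $a_h$ touches. So each level outside $P$ is touched by at most one active element. For every set $J$ of active elements, it follows that
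$$
\psi_c(S\cup J)=\psi_c(S)\prod_{a\in J}q_{c,a},
\qquad
q_{c,a_h}=\frac{\psi_c(S\cup\{a_h\})}{\psi_c(S)}
=\frac{\psi_c(W_h\cup Y_h\cup\{a_h\})}{\psi_c(W_h\cup Y_h)} .
$$
In particular, $q_{c,a_h}=q_h$ when stage $h$ targets $c$. By (b), a block with two active members contains a witness, which lies in $S$. Hence every $L_\ell(S\cup J)$ is affine in the indicator vector of $J$. Observation 3.1 gives $H_m(S)=0$, contradicting the invariant.

The process therefore stops at some $j<m$. For some set $J$ of active elements,
$$
|H(X)|\le n^{j+1}|H_j(W_j)|\le n^{j+1}2^j\,|H(W_j\cup J)| .
$$
Each $L_\ell$ is nondecreasing, so the same inequality holds with $F$ in place of $H$ at both ends. Let $T$ consist of $J$ and the witnesses, and let $N=W_j\setminus T$. Let $P'$ be the set of levels outside $P$ touched by active elements. □

### 3.3 From small slates to all slates

THEOREM 3.3. *Let $M$ and $M'$ be hierarchical logits of overlap $k$, and let $s=(5k^2)^{2k+2}$. For every slate $S$ and item $i\in S$,*
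$$
|M_S(i)-M'_S(i)|\le(2n)^s\max_{T:\ i\in T\subseteq S,\ |T|\le s}|M_T(i)-M'_T(i)| .
$$

PROOF. Let $F_0$ be the difference of the two systems for $i$, restricted to $X_0=S\setminus\{i\}$, and let $P_0=\emptyset$. For $h=0,\dots,\Delta$, apply Proposition 3.2 to $F_h$ and $P_h$ with $p_h=(1+K\Delta)^h-1$. Call the resulting sets $T_h,N_h,P'_h$, and put
$$
F_{h+1}=(F_h/T_h)|N_h,\qquad P_{h+1}=P_h\cup P'_h .
$$
This is legitimate because $|P_{h+1}|\le p_h+K\Delta(p_h+1)=p_{h+1}$.

The sets $N_h$ decrease and the sets $P'_h$ are pairwise disjoint. An element of $N_\Delta$ would thus touch $\Delta+1$ levels of $F_0$, so $N_\Delta=\emptyset$. Multiplying the inequalities gives
$$
|F_0(X_0)|\le(2n)^\mu\,|F_0(T_0\cup\dots\cup T_\Delta)|,
\qquad
\mu=\sum_{h=0}^{\Delta}K(1+K\Delta)^h\le4k(5k^2)^{2k}.
$$
The slate $\{i\}\cup T_0\cup\dots\cup T_\Delta$ has at most $1+(2k+1)\mu\le s$ items. □

For example, if a model of overlap $k$ agrees with a multinomial logit on slates of size at most $s$, then it satisfies IIA on every slate.

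COROLLARY 3.4. *From $n^{O(s)}\epsilon^{-2}\log(2/\delta)$ non-adaptive choices on slates of size at most $s$, one can select a model of overlap $k$ that is $\epsilon$-accurate with probability at least $1-\delta$.*

PROOF. Let $\xi=\epsilon/(n(2n)^s)$. By Hoeffding's inequality, this many choices suffice to estimate all probabilities on these slates within $\xi$. Select any model of overlap $k$ within $\xi$ of the estimates, noting that the true model is one. Now apply Theorem 3.3. □

## 4. PREDICTING CHOICES IN POLYNOMIAL TIME

Corollary 3.4 does not say how to find its model efficiently. We avoid that search. Our algorithm adds the items of the target slate one at a time, and keeps only guesses about how the model behaves on a constant number of further items. These guesses need not come from a common model. We show that local agreement among them already forces the right answer.

Section 4.1 defines the guesses, and Section 4.2 gives the algorithm and shows that it returns an answer. Section 4.3 develops a cancellation argument suited to the algorithm. Section 4.4 uses it to prove that the answer is accurate.

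### 4.1 Views

We analyze two settings together. They differ in which levels are *pinned*, meaning never discarded.

- In the *general setting*, no level is pinned. Define $r_0=0$ and $r_c=r_{c-1}+\Delta3^{r_{c-1}}$, and let $r=r_K$.
- In the *shallow setting*, the model has wide depth at most $d$, and we pin the levels that are wide nodes. The system of Observation 2.1 then has at most $kd$ pinned levels, and each unpinned level has at most one block. Let $p=2kd$ and $r=K(p+1)$.

In both settings, $R=r(\Delta+1)$. From now on we always discard unpinned levels that have no block. Such a level contributes the factor 1, so values are unaffected, and restriction and contraction still commute.

The *parameters* of a system are its bases, weights, and sizes. Its *shape* is everything else, up to renaming levels and blocks. The terms stay numbered. Two systems are *$\theta$-close* if they have the same shape and the logarithms of corresponding parameters differ by at most $\theta$. The logarithms of their values $L_\ell(S)$ then also differ by at most $\theta$. A set $Z$ touches at most $g|Z|$ levels in a system of degree at most $g$, so for such systems
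$$
F,F'\text{ are $\theta$-close}\ \Longrightarrow\ F/Z,\ F'/Z\text{ are $(1+2g|Z|)\theta$-close}. \tag{1}
$$

Fix a rational precision $\eta\in(0,1)$. Put $\nu=2kn$, $\Gamma=\nu^2/\eta$, and $\beta=\lceil3\nu^2\ln\Gamma\rceil$. A *view* on a set $A$ with $|A|\le R$ is a system on $A$ with $k$ positive terms and degree at most $k$, whose parameters are powers of $1+\eta$ in $[e^{-\beta},e^\beta]$. In the shallow setting, a view has at most $kd$ pinned levels and at most one block in each unpinned level.

The bounded range of the parameters costs little.

OBSERVATION 4.1. *Every model $M$ has a reweighting $\tilde M$ with weights in $[\Gamma^{-\nu},1]$ such that $|M_S(i)-\tilde M_S(i)|\le\eta$ for all $S$ and $i$.*

PROOF. At each node, sort the children by weight. Reduce to $\Gamma$ every ratio of consecutive weights that exceeds $\Gamma$, and scale the largest weight to 1.

Fix a slate and a node. Consider the available children that are not separated from the heaviest available child by an altered ratio. Their relative weights are unchanged. Every other available child has at most $1/\Gamma$ of the heaviest weight, both before and after. So one step of the walk changes by at most $\nu/\Gamma$ in total variation, and the walk has at most $\nu$ steps. □

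### 4.2 The algorithm

We estimate all choice probabilities on slates of size at most $R$. Until Theorem 4.5, assume that every estimate has error at most $\eta$.

Fix a target slate $S$ and an item $i\in S$, and rename the other items of $S$ as $1,\dots,m$. Let $F$ be the system of $M$ for $i$, restricted to $[m]$. Our goal is to compute $F([m])=M_S(i)$. For $|J|<R$, let $\hat f(J)$ be our estimate of $F(J)$. For $A\subseteq\{t+1,\dots,m\}$, write
$$
F_{t,A}=(F/[t])|A .
$$
Algorithm 1 computes a set $\mathcal V(t,A)$ of candidates for $F_{t,A}$. It uses the constant $C_0=k(1+2kR)+2$.

**Algorithm 1** Predicting the probability of item $i$ on slate $S$.

```
function Predict(S, i)
    Rename the items of S \ {i} as 1, ..., m.
    for t = 0, ..., m do
        for each A ⊆ {t+1, ..., m} with |A| ≤ R do
            if |A| = R then
                𝒱(t, A) = all views on A
            else if t = 0 then
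                𝒱(t, A) = views V on A such that
                          |V(J) − f̂(J)| ≤ C₀η for all J ⊆ A
            else
                𝒱(t, A) = views V on A such that, for some
                          V' in 𝒱(t−1, A ∪ {t}),
                              V'|A is in 𝒱(t−1, A), and
                              V'/{t} is (2k+2)η-close to V
            end if
        end for
    end for
    return V(∅) for any V in 𝒱(m, ∅), or 1 if there is none
end function
```

PROPOSITION 4.2. *The set $\mathcal V(m,\emptyset)$ is nonempty.*

PROOF. Define $\tilde F_{t,A}$ from $\tilde M$ as $F_{t,A}$ was defined from $M$. Its bases and weights lie in $[\Gamma^{-\nu},\nu]$. Each size is the probability of reaching some available leaf, so it is at least $(\Gamma^{-\nu}/\nu)^\nu$. Rounding every parameter down to a power of $1+\eta$ therefore gives a view $U_{t,A}$, which is $\eta$-close to $\tilde F_{t,A}$.

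We show by induction on $t$ that $U_{t,A}\in\mathcal V(t,A)$. We may assume $|A|<R$. Note that $|x-y|\le|\ln x-\ln y|$ for $x,y\in(0,1]$. By (1), each term of $U_{0,A}(J)$ is thus within $(1+2kR)\eta$ of the corresponding term of $\tilde F(J)$. Also $|\tilde F(J)-\hat f(J)|\le2\eta$. This settles $t=0$.

For $t\ge1$, take $V'=U_{t-1,A\cup\{t\}}$. Then $V'|A=U_{t-1,A}$. By (1), $V'/\{t\}$ is $(2k+1)\eta$-close to $\tilde F_{t,A}$, and hence $(2k+2)\eta$-close to $U_{t,A}$. □

### 4.3 Residuals

The proof in Section 3 examined slates defined by the unknown nests. Algorithm 1 only reasons about a prefix $[t]$ together with a few more items. We therefore need a cancellation that works for whichever elements the order presents, even when they share levels.

Call a system $D$ *simple* if it has $K$ terms, degree at most $\Delta$, and exactly one member in each block. In the shallow setting we also require at most $p$ pinned levels and at most one block in each unpinned level. The ground set of a simple system will be an ordered list $a_1,\dots,a_j$ with $j\le r$. We write $A_h=\{a_1,\dots,a_h\}$.

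A *rule* assigns to each simple system $D$ with $j\ge1$ a multiplier $\rho(D)\in(0,1]$. The multiplier must be a product of ratios
$$
\frac{L_\ell(J)}{L_\ell(J\cup\{a_j\})},\qquad J\subseteq A_{j-1},
$$
where the list of pairs $(\ell,J)$ depends only on the shape of $D$ and the order of its elements. Given a rule, the *residual* $G(D)$ is $D(\emptyset)$ if $j=0$, and otherwise
$$
G(D)=G(D/\{a_j\})-\rho(D)\,G(D|A_{j-1}). \tag{2}
$$

PROPOSITION 4.3. *There is a rule for which $G(D)=0$ whenever $j=r$. Each multiplier uses at most $\lambda$ ratios, where $\lambda=p+\Delta$ in the shallow setting and $\lambda=\Delta3^r$ in the general setting.*

PROOF. *Shallow setting.* Let $\Pi(J)$ be the product of $L_\ell(J)$ over the pinned levels. Let $q_{c,a}$ be the product of $L_\ell(\emptyset)/L_\ell(\{a\})$ over the unpinned levels in $\Lambda_c$ that $a$ touches. No other element touches these levels, so contracting or deleting other elements does not change $q_{c,a}$. Put $q_j=q_{c,a_j}$ for $c=\lceil j/(p+1)\rceil$, and define
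$$
\rho(D)=q_j\,\Pi(A_{j-1})/\Pi(A_j).
$$
Induction on $j$ in (2) gives
$$
\Pi(A_j)\,G(D)=\sum_{J\subseteq A_j}\Pi(J)D(J)\prod_{h\le j:\ a_h\notin J}(-q_h).
$$
In a simple system, each $L_\ell(J)$ is affine in the indicator vector of $J$. So $\Pi(J)D(J)$ has the form in Observation 3.1, and the sum vanishes when $j=r$.

*General setting.* Let $D$ be simple on $a_1,\dots,a_r$. Let $b$ be its vector of bases, and let $u_j$ be the vector with entries $L_\ell(\{a_j\})-b_\ell$. Put $u(J)=\sum_{a_j\in J}u_j$. Then $D(J)=g_0(b+u(J))$, where
$$
g_0(x)=\sum_c\sigma_c\alpha_c\prod_{\ell\in\Lambda_c}b_\ell/x_\ell .
$$
We construct rational functions $\rho_j$ such that the recursion
$$
g_j(x)=g_{j-1}(x+u_j)-\rho_j(x)\,g_{j-1}(x)
$$
ends with $g_r=0$.

A *factor at level $\ell$* is a linear form $x_\ell+u(J)_\ell$, recorded as the pair $(\ell,J)$. We maintain a representation $g_j=\sum_cQ_c/P_c$ with two properties:

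- $P_c$ is a product of factors with $J\subseteq A_j$, at most $3^j$ of them at each level;
- $Q_c$ is a polynomial of degree at most $\Delta(3^j-1)$.

The function $g_0$ has this form. In step $j$, a superscript $+$ denotes the substitution of $x+u_j$ for $x$. We write $P_c^*$ for the product of the factors of $P_c$ at levels touched by $a_j$. There are at most $\Delta3^{j-1}$ of these.

Step $j$ targets the term $e$ with $r_{e-1}<j\le r_e$, and uses
$$
\rho_j=P_e^*/(P_e^*)^+=P_e/P_e^+ .
$$
The target term becomes $(Q_e^+-Q_e)/P_e^+$, so its numerator vanishes or drops in degree. Any other term becomes
$$
\frac{Q_c^+\,P_c^*\,(P_e^*)^+-Q_c\,P_e^*\,(P_c^*)^+}{P_c\,(P_c^*)^+\,(P_e^*)^+}.
$$
This has at most $3^j$ factors at each level, and its numerator has gained at most $2\Delta3^{j-1}$ in degree. Both properties are thus preserved.

When term $e$ is first targeted, its numerator has degree less than $\Delta3^{r_{e-1}}=r_e-r_{e-1}$. It is therefore zero after step $r_e$, and it remains zero. Hence $g_r=0$.

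It remains to see that this defines a rule. The pairs $(\ell,J)$ in $\rho_j$ involve only levels touched by $a_j$. At such a level, they depend only on which terms contain it and which of $a_1,\dots,a_j$ touch it. They are thus determined by the shape of $D|A_j$. For $J\subseteq A_r\setminus A_j$, the system $(D/J)|A_j$ has this same shape. Induction on $j$ now gives $G((D/J)|A_j)=g_j(b+u(J))$, and so $G(D)=g_r(b)=0$. □

We fix this rule and record two estimates. Unrolling (2) expresses $G(D)$ as a combination of the values $D(J)$ with coefficients in $[-1,1]$. Hence
$$
|G(D)|\le2^r\max_J|D(J)|. \tag{3}
$$
Expanding each $D(J)$ expresses $G(D)$ as a signed sum of at most $2^rK$ numbers in $(0,1]$. Each is a size $\alpha_c$ times at most $r(\lambda+\Delta)$ ratios of level values, and the expression depends only on the shape. So, with $C_1=2^rK(1+2r(\lambda+\Delta))$,
$$
D,D'\text{ are $\theta$-close}\ \Longrightarrow\ |G(D)-G(D')|\le C_1\theta. \tag{4}
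$$

### 4.4 Every surviving view is accurate

Let $C_2=\max\{2^r(C_0+1),\ C_1(2k+2)(1+2\Delta R)\}$.

PROPOSITION 4.4. *Every $V\in\mathcal V(m,\emptyset)$ satisfies $|V(\emptyset)-M_S(i)|\le2C_2\,\eta\,n^r$.*

PROOF. We trace the algorithm backward. A *configuration* at time $t$ consists of a list $a_1,\dots,a_j$ of *active* elements with $j\le r$, a disjoint set $Z$ of *frozen* elements, and a view $V\in\mathcal V(t,A)$, where $A=A_j\cup Z\subseteq\{t+1,\dots,m\}$. Writing $D=F_{t,A}-V$, we require that

(I) $D/Z$ is simple, and

(II) at least $|Z|$ blocks of $D$ contain both an active and a frozen element.

By (II), $|Z|\le\Delta j$. In particular, $|A|<R$ when $j<r$. The residual of the configuration is $G(D/Z)$. Let $E_j(t)$ be the largest absolute residual of a configuration at time $t$ with $j$ active elements, or 0 if there is none.

Proposition 4.3 gives $E_r(t)=0$. For $j<r$, the test at time 0 and (3) give $E_j(0)\le2^r(C_0+1)\eta\le C_2\eta$. We claim that for $j<r$ and $t\ge1$,
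$$
E_j(t)\le E_j(t-1)+E_{j+1}(t-1)+C_2\eta. \tag{5}
$$

Take a configuration at time $t$. Let $V'$ be the view that admitted $V$ to $\mathcal V(t,A)$, and put $D'=F_{t-1,A\cup\{t\}}-V'$. Then $D'/\{t\}$ is $(2k+2)\eta$-close to $D$. In particular, the blocks of $D$ correspond to the blocks of $D'$ that do not contain $t$, with the same members. By (1) and (4),
$$
\bigl|G(D/Z)-G(D'/(Z\cup\{t\}))\bigr|\le C_2\eta. \tag{6}
$$

*Case 1: some block of $D'$ contains $t$ and an active element, but no element of $Z$.* We freeze $t$. The same active list, the set $Z\cup\{t\}$, and the view $V'$ form a configuration at time $t-1$. Condition (I) holds because $D'/(Z\cup\{t\})$ has the shape of $D/Z$. For (II), all previously counted blocks still count, and the block defining this case is a new one. Hence
$$
|G(D'/(Z\cup\{t\}))|\le E_j(t-1).
$$

*Case 2: there is no such block.* Now $D'/Z$ is simple on $a_1,\dots,a_j,t$. We obtain two configurations at time $t-1$, both with frozen set $Z$. One has the view $V'$ and appends $t$ to the active list. The other has the view $V'|A$ and keeps the active list. Both satisfy (I), and both inherit (II). Their residuals are $G(D'/Z)$ and $G((D'/Z)|A_j)$. By (2),
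$$
G(D'/(Z\cup\{t\}))=G(D'/Z)+\rho(D'/Z)\,G((D'/Z)|A_j).
$$
Since $0<\rho\le1$, the left side is at most $E_{j+1}(t-1)+E_j(t-1)$ in absolute value.

In either case, (6) yields (5). Induction on $t$ then gives
$$
E_j(t)+C_2\eta\le2C_2\eta\,(t+1)^{r-j}.
$$
A view $V\in\mathcal V(m,\emptyset)$ is a configuration with $j=0$, and its residual is $M_S(i)-V(\emptyset)$. Finally, $m+1\le n$. □

THEOREM 4.5. *Let $M$ be a hierarchical logit of overlap $k$ on $n$ items, and let $\epsilon,\delta\in(0,1)$. There is a non-adaptive learner that outputs an $\epsilon$-accurate predictor with probability at least $1-\delta$, with the following costs.*

1. *For arbitrary $M$, there is a constant $C=C(k)$ such that the learner observes $n^{C}\epsilon^{-2}\log(2/\delta)$ choices on slates of size at most $C$, and each prediction takes time $(n/\epsilon)^C$.*
2. *If $M$ has wide depth at most $d$, the learner observes $n^{O(k^3d)}\epsilon^{-2}\log(2/\delta)$ choices on slates of size $O(k^3d)$, and each prediction takes time $(n/\epsilon)^{\mathrm{poly}(k,d)}$.*

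*In both cases, the learner itself only tabulates frequencies.*

PROOF. Use the general setting for part 1 and the shallow setting for part 2. Put $\eta=1/\lceil2C_2n^{r+1}/\epsilon\rceil$. Present each of the at most $n^R$ slates of size at most $R$ a total of $O(\eta^{-2}R\log(n/\delta))$ times. By Hoeffding's inequality, all estimates are within $\eta$ with probability at least $1-\delta$.

On this event, Propositions 4.2 and 4.4 apply to every $S$ and $i$. The values returned for the items of $S$ are positive and within $\epsilon$ of $M_S$ in $\ell_1$ distance. Normalizing them at most doubles this distance, so the total variation error is at most $\epsilon$.

**Complexity analysis.** A view has $k$ terms, at most $kR$ blocks, and at most $2kR$ levels. It therefore has one of $2^{\mathrm{poly}(k,R)}$ shapes. It has $O(kR)$ parameters, each with $O(\beta/\eta)$ possible values and bit length polynomial in $\beta/\eta$. Algorithm 1 visits at most $n^{R+1}$ pairs $(t,A)$ and compares pairs of views at each.

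For fixed $k$, the numbers $r$, $R$, and $C_2$ of the general setting are constants, which proves part 1. In the shallow setting, $r=O(k^2d)$, $R=O(k^3d)$, and $C_2=2^{O(r)}$. Thus $1/\eta=n^{O(r)}/\epsilon$, which proves part 2. □

## 5. HOW MANY CHOICES ARE NEEDED?

Our lower bounds use one binary tree, the *chain*. Its nodes are $v_1,\dots,v_n$ together with leaves for the items $1,\dots,n-1$. The root is $v_1$, and $v_n$ is the leaf for item $n$. For $a<n$, the children of $v_a$ are the leaf $a$, with weight $p_a\in(0,1)$, and $v_{a+1}$, with weight $1-p_a$.

The user thus inspects the slate in increasing order and accepts item $a$ with probability $p_a$. If all earlier items are rejected, the last item is taken without inspection. This is essentially the consideration set model of Manzini and Mariotti [13]. A mixture of $k$ chains has overlap $k$ and wide depth at most 1.

### 5.1 A lower bound for small slates

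PROPOSITION 5.1. *For $n\ge20^{2k}$, there are two mixtures of $k$ chains that agree on all slates of size at most $2k-1$ and are at total variation distance greater than $0.9$ on $[n]$. For fixed $k$ and $s$, a learner that uses slates of size at most $s$ needs $\Omega(n^{2k-1})$ choices to be $0.4$-accurate with probability $2/3$ on each of them.*

PROOF. Let $z_h=20^h$ for $1\le h\le2k-1$. For every polynomial $Q$ of degree at most $2k-2$, Lagrange interpolation gives
$$
Q(0)=\sum_h\omega_hQ(z_h),\qquad \omega_h=\prod_{l\ne h}\frac{z_l}{z_l-z_h}.
$$
The sign of $\omega_h$ is $(-1)^{h-1}$, and $|\omega_h|\le1.06\cdot19^{1-h}$. Move the terms with even $h$ to the left and normalize. This gives distributions $\mu_0$ and $\mu_1$, with $k$ atoms each, whose moments agree up to order $2k-2$. The first has mass at least $0.94$ at 0, and the second is supported on $[20,\infty)$.

In the two mixtures, a user draws $z$ from $\mu_0$ or from $\mu_1$ and sets every $p_a$ to $p=(z+0.01)/n$. Each choice probability on a slate $S$ is the expectation of $(1-p)^{h-1}-(1-p)^h$ or of $(1-p)^h$, for some $h<|S|$. These agree when $|S|\le2k-1$. On the slate $[n]$, item $n$ has probability above $0.93$ under $\mu_0$ and at most $e^{-19}$ under $\mu_1$.

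When $|S|\le s$, only powers $p^h$ with $h\ge2k-1$ contribute to the difference. Each observation can therefore be coupled across the two mixtures with failure probability $O(n^{-(2k-1)})$. No predictor is $0.4$-accurate for both, so the bound follows. □

### 5.2 A lower bound for arbitrary slates

The quadratic lower bound in [3] hides one pair of items. With a mixed population, we can hide a set of $j$ items so that neither adaptivity nor large slates help to find it. We use a moment-matching phenomenon discovered by Chen and Moitra [4] and include a short derivation.

OBSERVATION 5.2. *For every $j\ge1$ there is a random vector $y\in[-\frac14,\frac14]^j$ with at most $j(j+1)$ values such that $\mathbb E\prod_{a\in T}y_a=0$ for every nonempty $T\subsetneq[j]$, while $\mathbb E\prod_{a=1}^jy_a\ge44^{-j}$.*

PROOF. For $0\le c\le j$, let $\tau_c=c/(4j)$ and $\omega_c=1/\prod_{c'\ne c}(\tau_c-\tau_{c'})$. Then $\sum_c\omega_c\tau_c^h$ is 0 for $h<j$ and 1 for $h=j$. Hence
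$$
z_1\cdots z_j=\sum_c\omega_c\prod_{a=1}^j(1+\tau_cz_a),
\qquad
\sum_c|\omega_c|=\frac{(8j)^j}{j!}\le(8e)^j .
$$
Rewrite each product that has a negative coefficient using the telescoping identity
$$
-\prod_{a=1}^j(1+\tau z_a)=-2^j+\sum_{a=1}^j2^{j-a}(1-\tau z_a)\prod_{b<a}(1+\tau z_b).
$$
This expresses $C+z_1\cdots z_j$, for some $0<C\le(16e)^j\le44^j$, as a positive combination of at most $j(j+1)$ products $\prod_a(1+y_az_a)$. Setting $z=0$ shows that the coefficients sum to $C$. Divide them by $C$ to obtain the distribution of $y$, and compare coefficients of the monomials in $z$. □

THEOREM 5.3. *Let $j(j+1)\le k$, $n>j$, and $\epsilon<44^{-j}/2$. Suppose a learner observes at most $q$ choices, on adaptively selected slates of any size, and is $\epsilon$-accurate with probability at least $2/3$ on every mixture of at most $k$ chains. Then $q\ge\frac16\binom{n-1}{j}$.*

PROOF. Let $M^0$ be the chain with every $p_a=\frac12$. For a set $H\subseteq[n-1]$ of size $j$, let $M^H$ be the mixture with $p_a=\frac12+y_a$ on $H$ and $p_a=\frac12$ elsewhere. Here $y$ is the vector of Observation 5.2, indexed by $H$. On the slate $H\cup\{n\}$, the probabilities of item $n$ under the two models differ by at least $44^{-j}$. So no predictor is $\epsilon$-accurate for both.

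A slate and the item chosen from it determine the set $I$ of inspected items. The outcome has probability $2^{-|I|}$ under $M^0$. Under $M^H$ it has probability $\mathbb E\prod_{a\in I}(\frac12\pm y_a)$, with $y_a=0$ outside $H$. These are equal unless $H\subseteq I$, in which case we say that the observation *exposes* $H$. Thus a transcript that never exposes $H$ has the same probability under both models. Since the learner succeeds on both, it must expose $H$ with probability at least $1/3$ under $M^0$. This holds for every $H$.

Under $M^0$, whatever the slate, $|I|$ is stochastically dominated by a geometric variable with parameter $\frac12$. One observation therefore exposes at most
$$
\sum_{h\ge1}2^{-h}\binom hj=2
$$
sets in expectation. Hence $2q\ge\frac13\binom{n-1}j$. □

For mixtures of $k$ binary trees and sufficiently small constant $\epsilon$, Theorems 4.5 and 5.3 place the optimal exponent of $n$ in the number of choices between $\Omega(\sqrt k)$ and $O(k^3)$.

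## 6. OTHER RELATED WORK

Work since [3] has concentrated on a single tree. Emamjomeh-Zadeh and Kempe [8] reduce the number of ordinal queries for trees of low degree. Aboutaleb et al. [1] search for the tree by mixed-integer programming, and Kovach and Tserenjigmid [12] give behavioral characterizations and an identification procedure. Yu, Ma, and Zhao [19] identify the nests of McFadden's model from $O(\log n)$ assortments under a general position assumption. In all of these, each item has one place in the tree.

Provable results for logit mixtures concern components without nests. Oh and Shah [15] learn mixed multinomial logits from pairwise comparisons under non-degeneracy conditions. Chierichetti, Kumar, and Tomkins [7] recover a uniform mixture of two multinomial logits from exact probabilities. Tang [16] treats other mixing weights under an identifiability assumption. Zhao, Piech, and Xia [20] show that mixtures of $k$ Plackett–Luce models on at most $2k-1$ items are not identifiable, the same threshold that appears in Proposition 5.1. We know of no published worst-case guarantee on all slates for a mixture of even two unknown nested trees.

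The closest precedent for Theorem 3.3 is due to Chen and Moitra [4], who show that mixtures of $k$ product distributions are robustly determined by moments of order $2k$. In our terminology, this corresponds to systems in which each level is touched by one element. Shared levels and blocks are the source of the difficulty here. Our Theorem 5.3 uses their kind of hard instance, which they applied to statistical queries, to bound the number of observed choices.

Bounding the number of appearances of a variable is a standard restriction in polynomial identity testing, where exponents of the form $k^{O(k)}$ also arise [2]. Algorithm 1 is a local consistency procedure of the kind studied in constraint satisfaction [10].

## 7. DISCUSSION AND CONCLUSIONS

Mixed populations and overlapping nests can make the trees of a hierarchical logit impossible to recover. We have shown that its choices can nevertheless be predicted. When each item appears a bounded number of times, anonymous choices on slates of bounded size suffice to predict every slate in polynomial time. Slates of two and three items, which are enough for the algorithm of [3], already fail for two types of users.

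Our algorithm is not practical, and we report no experiments. Its analysis tolerates only inverse-polynomial departures from the model. The slate size needed to determine a model lies between $2k$ and $k^{O(k)}$, and we expect the lower bound to be closer to the truth. We do not know whether the tower in the general running time can be removed, or whether an explicit model of overlap $k$ can be found in polynomial time.

Finally, our cancellations use the fact that choice probabilities are rational functions of the weights. This fails for nested and cross-nested logits with general dissimilarity parameters. Whether bounded overlap makes those models learnable from small slates remains open.

## 8. REFERENCES

[1] Y. M. Aboutaleb, M. Ben-Akiva, and P. Jaillet. Learning structure in nested logit models. arXiv:2008.08048, 2020.

[2] M. Anderson, D. van Melkebeek, and I. Volkovich. Deterministic polynomial identity tests for multilinear bounded-read formulae. *Computational Complexity*, 24(4), 2015.

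[3] A. R. Benson, R. Kumar, and A. Tomkins. On the relevance of irrelevant alternatives. In *WWW*, 2016.

[4] S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *STOC*, 2019.

[5] F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.

[6] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. In *NeurIPS*, 2024.

[7] F. Chierichetti, R. Kumar, and A. Tomkins. Learning a mixture of two multinomial logits. In *ICML*, 2018.

[8] E. Emamjomeh-Zadeh and D. Kempe. Adaptive hierarchical clustering using ordinal queries. In *SODA*, 2018.

[9] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 1960.

[10] T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM Journal on Computing*, 28(1), 1998.

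[11] F. Gul, P. Natenzon, and W. Pesendorfer. Random choice as behavioral optimization. *Econometrica*, 82(5), 2014.

[12] M. Kovach and G. Tserenjigmid. Behavioral foundations of nested stochastic choice and nested logit. *Journal of Political Economy*, 130(9), 2022.

[13] P. Manzini and M. Mariotti. Stochastic choice and consideration sets. *Econometrica*, 82(3), 2014.

[14] D. McFadden. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*. North Holland, 1978.

[15] S. Oh and D. Shah. Learning mixed multinomial logit model from ordinal data. In *NIPS*, 2014.

[16] W. Tang. Learning an arbitrary mixture of two multinomial logits. arXiv:2007.00204, 2020.

[17] K. E. Train. *Discrete Choice Methods with Simulation*. Cambridge University Press, 2009. (General background.)

[18] P. Vovsha. Application of cross-nested logit model to mode choice in Tel Aviv, Israel, metropolitan area. *Transportation Research Record*, 1607, 1997.

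[19] X. Yu, W. Ma, and M. Zhao. Experimental assortments for choice estimation and nest identification. In *EC*, 2026. arXiv:2602.16137.

[20] Z. Zhao, P. Piech, and L. Xia. Learning mixtures of Plackett–Luce models. In *ICML*, 2016.
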